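# Exact Asymptotic Limits of Exploiting Feature Heterogeneity in Gaussian Federated Multi-task Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study federated multi-task linear regression in which the head of each task has mean-square response at most $\Delta$ on the features of every other task. Liu, Yang and Shen exploited this condition by training each task on zero-labelled samples from the other tasks. We find the best worst-case excess risk of any method, including its leading constant. We assume Gaussian features and noise, a fixed number $M\ge5$ of equally sampled tasks, matching training and test distributions, dimension $k\to\infty$, and local sample sizes much larger than $k$. The feature covariances are arbitrary invertible matrices. With $n$ samples and noise variance $\sigma^2$, the minimax excess risk is $(1+o(1))\Psi_M(s)\sigma^2k/n$, where $s=(M-1)n\Delta/(\sigma^2k)$ and $\Psi_M$ is explicit. This function is affine up to the fourth power of the golden ratio, then equals $s/(2\sqrt s-1)$, and then undergoes infinitely many phase transitions. The transitions are determined by which multiples of the identity are sums of $M$ orthogonal projections. We also show that zero-label augmentation with nonrandom weights misses the minimax constant for every $s>0$, although an explicit weight comes within 6% of it in the first two regimes.**

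## I. Introduction

In federated multi-task learning (FMTL), clients hold data for several prediction tasks, and the feature distributions differ across tasks and clients. Liu, Yang and Shen [1] observed that these differences can be a resource. If the linear head of a task nearly vanishes on the features of the other tasks, then those features can be labelled zero and added to its training set, much as in learning with a Universum [2]. The excess risk bounds in [1] contain covariance-dependent factors that can be arbitrarily large, and no lower bound accompanies them. This leaves open how much near-orthogonality is worth, and whether augmentation extracts all of it.

In this work, we answer both questions asymptotically for Gaussian data and at least five equally sampled tasks. The main difficulty is to identify the least favourable heterogeneity. It turns out to consist of overlapping task subspaces that cover the feature space evenly, so that their projections sum to $a\mathbf I$. The most harmful redundancy $a$ grows with $\Delta$. However, $M$ subspaces cannot realize every redundancy, and an infinite sequence of gaps in the realizable values leaves its mark on the minimax risk.

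Existing minimax results for multi-task regression give rates when the heads are close to each other [3], [4] or share a subspace [5]. Our constraint is closer to an ellipsoid condition. Pinsker [6] found the exact asymptotic risk over one known ellipsoid. Pathak, Wainwright and Xiao [7] treat a known ellipsoid and a given random design, up to a constant factor. Zhang et al. [8] shrink along generalized eigenvectors of two Gram matrices for transfer learning, also with a constant-factor guarantee. Here the design of each task defines an unknown ellipsoid for every other task, and we compute the exact worst case over all $M$ coupled designs.

We borrow the filter and the type of prior from [6], and the classification of sums of projections from [9], [10]. Lemma 2 adapts the critical-point analysis of frame potentials [11], [12]. Symmetrized sums of projections were used in [13] to study quantum correlations.

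Under Assumptions 1–3 below, the paper makes three contributions.

- First, we prove a lower bound for all estimators and match it, up to a factor $1+o(1)$, with a one-round federated estimator. The key step is a sharp trace inequality for positive semidefinite matrices that sum to the identity.
- Second, we evaluate the limiting risk and show that it has infinitely many phase transitions. At all but finitely many points of the intermediate regime, commuting covariances are strictly easier than the worst case.
- Third, we show that no nonrandom weight assignment makes augmentation asymptotically minimax, even if the weights use the true covariances.

**Notations.** Matrices are bold capitals, $\|x\|_{\mathbf A}^2=x^T\mathbf Ax$, and $\preceq$ is the positive semidefinite order. Functions act on symmetric matrices through their eigenvalues, and all projections are orthogonal. We write $x_+=\max\{x,0\}$ and $\varphi=(1+\sqrt5)/2$.

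## II. Problem Formulation

There are $N$ clients and $M$ tasks, and client $i$ performs the tasks in $\mathcal C_i\subseteq[M]$. As in [1], the common representation is known, so we work with features $z\in\mathbb R^k$. For $c\in\mathcal C_i$, client $i$ holds $n_i^c\ge k$ samples from
$$y=z^Tw_c^*+\epsilon .$$
They form a feature matrix $\mathbf Z_i^c\in\mathbb R^{k\times n_i^c}$ and a label vector $Y_i^c$. All samples are independent. Let $n^c=\sum_in_i^c$ and $n=\sum_cn^c$.

*Assumption 1:* The features of task $c$ at client $i$ are $\mathcal N(0,\mathbf\Lambda_i^c)$, with $\mathbf\Lambda_i^c$ invertible. The noise is $\mathcal N(0,\sigma^2)$ and independent of the features.

*Assumption 2 ([1, Assumption 4]):* For a given $\Delta>0$, we have $\|w_c^*\|^2_{\mathbf\Lambda_i^{c'}}\le\Delta$ for all $c$, all $i$, and all $c'\in\mathcal C_i\setminus\{c\}$.

*Assumption 3:* The number of tasks $M\ge5$, the number of clients, and the sets $\mathcal C_i$ are fixed. Moreover, $n^c=n/M$ for all $c$, $k\to\infty$, and $\min_{i,\,c\in\mathcal C_i}n_i^c/k\to\infty$.

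This model satisfies all five assumptions of [1].

**Excess Risk.** We test on the pooled training distribution. With $\bar{\mathbf\Lambda}^c=\sum_i(n_i^c/n^c)\mathbf\Lambda_i^c$, define
$$\mathcal E=\sum_c\frac{n^c}{n}\|\hat w_c-w_c^*\|^2_{\bar{\mathbf\Lambda}^c},\qquad R^*=\inf_{\{\hat w_c\}}\sup\mathbb E[\mathcal E].$$
The supremum is over covariances and heads satisfying Assumptions 1 and 2. The estimator may use all samples, $\sigma$ and $\Delta$. We put
$$L=\frac{\sigma^2k}{n},\qquad s=\frac{(M-1)\Delta}{L}.$$
Asymptotically, $L$ is the risk of one regression on $n$ samples, and $ML$ is the risk of learning the tasks separately.

## III. Spectral Filtering for Multi-task Linear Regression

**Filtered Estimators.** Define
$$\mathbf S_c=\sum_i\mathbf Z_i^c(\mathbf Z_i^c)^T,\qquad \mathbf T=\sum_c\mathbf S_c,\qquad \mathbf A_c=\mathbf T^{-1/2}\mathbf S_c\mathbf T^{-1/2}.$$
Then $\sum_c\mathbf A_c=\mathbf I$. An eigenvalue $p$ of $\mathbf A_c$ is the share of task $c$ in the feature energy along one direction. Let $\tilde w_c=\mathbf S_c^{-1}\sum_i\mathbf Z_i^cY_i^c$ be the least squares estimate. For a filter $\chi:(0,1]\to[0,1]$, set
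$$\hat w_c=\mathbf T^{-1/2}\chi(\mathbf A_c)\mathbf T^{1/2}\tilde w_c.\tag{1}$$
The server can compute (1) once it has received every $\mathbf Z_i^c(\mathbf Z_i^c)^T$ and $\mathbf Z_i^cY_i^c$.

Augmentation with weight $1$ on true labels and $\lambda$ on zero labels is the case $\chi(p)=p/(p+\lambda(1-p))$. We instead use Pinsker's filter
$$\chi_\mu(p)=\Big(1-\mu\sqrt{1/p-1}\Big)_+ .\tag{2}$$

**Sums of Projections.** Let $\Sigma_M$ be the set of $a>0$ such that $a\mathbf I$ is a sum of $M$ projections on some nonzero finite-dimensional real space. It lies in $[1,M]$ and contains $1,\dots,M$. Define
$$a_0=M,\qquad a_1=M-1,\qquad a_{j+2}=M-1-\frac1{a_j-1}.$$
For $M\ge5$, this sequence decreases strictly to
$$a_\infty=\tfrac12\big(M+\sqrt{M^2-4M}\big)>3.$$
Kruglyak, Rabanovich and Samoilenko [9], [10] proved that
$$\Sigma_M\cap[2,M]=\big(\mathbb Q\cap[2,a_\infty]\big)\cup\{a_0,a_1,a_2,\dots\}.\tag{3}$$
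They work over $\mathbb C$; identifying $\mathbb C^q$ with $\mathbb R^{2q}$ gives the real statement. For real $a\ge1$, let
$$h_a(\mu)=a\big(1-\mu\sqrt{a-1}\big)_+^2,\qquad H(\mu)=\sup_{a\in\Sigma_M}h_a(\mu).$$

*Proposition 1:* Let $M\ge5$ and $\mu>0$, and set $\chi_\mu(0)=0$. If $\mathbf A_1,\dots,\mathbf A_M\succeq0$ sum to $\mathbf I_k$, then
$$\sum_c\operatorname{tr}\chi_\mu(\mathbf A_c)^2\le kH(\mu).$$

The constant is optimal. Indeed, if projections $\mathbf P_c$ sum to $a\mathbf I$, then $\mathbf A_c=\mathbf P_c/a$ gives $kh_a(\mu)$. All proofs are in the Appendix.

## IV. Minimax Excess Risk

### A. Arbitrary covariances

Define
$$\Psi_M(s)=\min_{\mu\ge0}\{s\mu^2+H(\mu)\},\qquad \psi_a(s)=\frac{as}{s+a(a-1)}.\tag{4}$$

*Theorem 1:* Under Assumptions 1–3, uniformly in $\Delta>0$,
$$R^*=(1+o(1))\,L\,\Psi_M(s).$$
The upper bound is attained by (1)–(2), with $\mu$ the minimizer in (4). The lower bound holds even if the covariances are revealed to the estimator and do not vary across clients.

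*Theorem 2:* For $M\ge5$,
$$\Psi_M(s)=\begin{cases}1+\varphi^{-5}s,&0<s\le\varphi^4,\\[2pt] \dfrac{s}{2\sqrt s-1},&\varphi^4\le s\le a_\infty^2,\\[8pt] \dfrac{Ms}{s+M(M-1)},&s\ge M^2.\end{cases}$$
For each $j\ge0$, the interval $[a_{j+1}^2,a_j^2]$ splits into three intervals of positive length. On these, $\Psi_M$ equals in turn $\psi_{a_{j+1}}$, a common tangent of $\psi_{a_{j+1}}$ and $\psi_{a_j}$, and $\psi_{a_j}$. In particular, $\Psi_M''$ has infinitely many jumps, which accumulate at $a_\infty^2$.

*Corollary 1:* Under Assumptions 1–3, one estimator that uses $\sigma$ but not $\Delta$ has worst-case risk $(1+o(1))L\Psi_M(s)$ for every fixed $s>0$.

*Remark 1:* In [1], augmentation is credited with an acceleration of up to $\mathcal O(1/m)$ over a single regression on $n$ samples, where $m$ is the number of tasks per client. Since $\Psi_M>1$, no estimator achieves such a gain uniformly over covariances. The guaranteed gain is over separate learning. It equals $M/\Psi_M(s)$ and does not depend on $m$.

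*Remark 2:* Corollary 1 of [1] asserts that, for centered features, the error of augmented least squares is $\mathcal O(1/n)$ at fixed $\Delta$. This cannot hold as stated. Take $k=N=1$, equal task sizes, standard normal features and $w_c^*=\sqrt\Delta$. The augmented estimate then converges to $\sqrt\Delta/M$. Our proofs use no bound from [1].

### B. Commuting covariances

Lower bounds for regression are often built from diagonal covariances. Such constructions cannot give Theorem 1.

*Corollary 2:* Suppose Assumptions 1–3 hold, and fix $s\in(\varphi^4,a_\infty^2]$ with $\sqrt s$ not an integer. Let $R^{\rm com}$ be the minimax risk when $\bar{\mathbf\Lambda}^1,\dots,\bar{\mathbf\Lambda}^M$ are required to commute. Then
$$\limsup R^{\rm com}/L<\Psi_M(s).$$

## V. Limits of Weight Assignment

We now allow augmentation a separate weight for every local dataset. Let $\hat w_c$ minimize
$$\sum_i\beta^c_{i,c}\|(\mathbf Z_i^c)^Tw-Y_i^c\|^2+\sum_{c'\ne c}\sum_i\beta^c_{i,c'}\|(\mathbf Z_i^{c'})^Tw\|^2,\tag{5}$$
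where the weights are nonnegative and some $\beta^c_{i,c}$ is positive. The objective of [1] is the case in which $\beta^c_{i,c'}$ does not depend on $c'$. Let
$$R^{\rm aug}=\sup_{\{\mathbf\Lambda_i^c\}}\ \inf_\beta\ \sup_{\{w_c^*\}}\mathbb E[\mathcal E],$$
with the heads subject to Assumption 2. Thus the weights are nonrandom but may depend on the true covariances.

*Theorem 3:* Suppose Assumptions 1–3 hold, and fix $s>0$. Then
$$\liminf\frac{R^{\rm aug}}L\ \ge\ \Phi_M(s):=\min_{\lambda\ge0}\sup_{a\in\Sigma_M}\Big\{\frac{\lambda s}4+\frac a{(1+\lambda(a-1))^2}\Big\}\ >\ \Psi_M(s).$$
Conversely, suppose $s\le a_\infty^2$. Give true labels weight $1$ and zero labels weight $\lambda=\min\{\varphi^{-2},s^{-1/2}\}$. The worst-case risk is then at most $(\varphi^3/4+o(1))R^*$, where $\varphi^3/4<1.06$.

*Remark 3:* For $m=1$ and equal client sizes, the weight rule [1, (12)] amounts to $\lambda=1/(M-1)$. With identical covariances and zero heads, (12) below shows that its risk is at least $(1-o(1))ML/4$, however small $\Delta$ is. For small $s$, the rule in Theorem 3 has risk close to $1.06L$.

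## VI. Numerical Illustration

Table I evaluates Theorem 2 for $M=5$. For consecutive redundancies $a<b$ in (3), the common tangent has slope $\mu^2$, where
$$\mu=\frac{\sqrt b-\sqrt a}{\sqrt{b(b-1)}-\sqrt{a(a-1)}}.$$
It touches $\psi_a$ at $s=a\sqrt{a-1}/\mu-a(a-1)$, and likewise for $b$. Each endpoint is a phase transition, and the endpoints accumulate at $a_\infty^2\approx13.09$.

TABLE I. The three rightmost affine pieces of $\Psi_5$

| Redundancies mixed | Range of $s$ |
|---|---|
| $4$ and $5$ | $[17.58,\ 22.70]$ |
| $15/4$ and $4$ | $[14.44,\ 15.58]$ |
| $11/3$ and $15/4$ | $[13.57,\ 13.93]$ |

## VII. Conclusions

We determined the asymptotic minimax excess risk of Gaussian FMTL under near-orthogonality, for a fixed number $M\ge5$ of equally sampled tasks. The least favourable covariances come from sums of projections. A spectral filter attains the limit, whereas augmentation with nonrandom weights does not. The exact limit is not established here for $M\le4$, for $M$ growing with $k$, or for local sample sizes comparable to $k$.

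## Appendix

### A. Proof of Proposition 1

Write $f=\chi_\mu^2$, so that $h_a(\mu)=af(1/a)$. We use the variables $t=\sqrt{1/p-1}$ and $x=\mu t$. For $0<x<1$,
$$f(p)=(1-x)^2,\qquad f'(p)=x(1-x)\frac{(1+t^2)^2}{t^2}.\tag{6}$$
Put $\mu_a=\sqrt{a-1}/(2a-1)$, which decreases to $0$ on $a\ge2$. Then $h_a(\mu_a)=a^3/(2a-1)^2$. At $a=\varphi^2$, these two quantities equal $\varphi^{-5/2}$ and $1$.

*Lemma 1:* Let $a\ge\varphi^2$ and $0<\mu\le\mu_a$, and let $\ell(p)=\gamma p+\delta$ be the tangent to $f$ at $1/a$. Then $\delta\ge0$ and $f\le\ell$ on $[0,1]$. If $\mu=\mu_a$, then $\ell(p)=h_a(\mu_a)p$. If in addition $a>\varphi^2$, then $f(p)=\ell(p)$ only for $p\in\{0,1/a\}$.

*Proof:* Let $t_1=\sqrt{a-1}$ and $x_1=\mu t_1\le(a-1)/(2a-1)$. By (6),
$$\gamma=\frac{x_1(1-x_1)a^2}{a-1},\qquad \delta=(1-x_1)\Big(1-\frac{2a-1}{a-1}x_1\Big),$$
$$\ell(1)-1=x_1\big(a-2-(a-1)x_1\big).$$
Hence $\delta\ge0$, with equality if $\mu=\mu_a$. Also $\ell(1)\ge1$, strictly if $a>\varphi^2$, because
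$$(a-2)(2a-1)-(a-1)^2=a^2-3a+1.$$

On $0\le t\le1/\mu$,
$$(1+t^2)(\ell-f)=\gamma+\delta(1+t^2)-(1+t^2)(1-\mu t)^2.$$
This quartic has a double root at $t_1$. It therefore equals $(t-t_1)^2Q(t)$, where $Q$ is a quadratic with leading coefficient $-\mu^2$. We have $Q(0)\ge0$ and $Q(1/\mu)>0$, so concavity gives $Q>0$ on $(0,1/\mu]$. For $1/\mu<t<\infty$, we have $f=0<\ell$. ∎

*Lemma 2:* Let $g$ be continuous, concave and nondecreasing on $[0,1]$, with $g(0)\le0$. If $\mathbf X_c\in\mathbb R^{k\times r_c}$ and $\sum_c\mathbf X_c\mathbf X_c^T\preceq\mathbf I$, then
$$\sum_c\operatorname{tr}g(\mathbf X_c^T\mathbf X_c)\le k\max\Big\{0,\ \sup_{a\in\Sigma_M}a\,g(1/a)\Big\}.$$

*Proof:* Both sides are continuous under uniform convergence of $g$. By taking Bernstein polynomials and adding a small multiple of $3p-p^2$, we may assume that $g$ is a polynomial with $g'$ strictly decreasing on $[0,1]$.

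Let $\mathbf X=[\mathbf X_1,\dots,\mathbf X_M]$. Since $\|\mathbf X\|\le1$, the matrix $\mathbf X^T\mathbf X$ is dominated by a projection of some rank $k'\le k$. As $g$ is nondecreasing, it suffices to bound $\sum_c\operatorname{tr}g(\mathbf\Pi_{cc})$ over projections $\mathbf\Pi$ of rank $k'$. Here $\mathbf\Pi_{cc}$ is the $c$th diagonal block, of size $r_c$.

Take a maximizer $\mathbf\Pi$, and let $\mathbf D=\operatorname{diag}(\mathbf\Pi_{11},\dots,\mathbf\Pi_{MM})$. Differentiating along $e^{\tau\mathbf K}\mathbf\Pi e^{-\tau\mathbf K}$ gives
$$\operatorname{tr}\big(\mathbf K[\mathbf\Pi,g'(\mathbf D)]\big)=0$$
for every skew-symmetric $\mathbf K$. The commutator is itself skew-symmetric, so it vanishes. Since $g'$ is injective, $\mathbf\Pi$ commutes with every spectral projection of $\mathbf D$.

Let $\mathbf E=\operatorname{diag}(\mathbf E_1,\dots,\mathbf E_M)$ be the spectral projection for an eigenvalue $p>0$. Then $\mathbf\Pi\mathbf E$ is a projection with diagonal blocks $p\mathbf E_c$, and its rank is $k_p=p\operatorname{tr}\mathbf E>0$. Write $\mathbf\Pi\mathbf E=\mathbf U^T\mathbf U$, where $\mathbf U=[\mathbf U_1,\dots,\mathbf U_M]$ and $\mathbf U\mathbf U^T=\mathbf I_{k_p}$. Since $\mathbf U_c^T\mathbf U_c=p\mathbf E_c$, the matrices $\mathbf U_c\mathbf U_c^T/p$ are projections. They sum to $\mathbf I/p$, so $a=1/p\in\Sigma_M$.

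This eigenvalue contributes $g(p)\operatorname{tr}\mathbf E=k_p\,a\,g(1/a)$. The eigenvalue $0$ contributes at most $0$, and $\sum_pk_p\le k$. ∎

We now prove the proposition. The eigenvalues of all the $\mathbf A_c$ sum to $k$, so Lemma 1 settles three cases.

- If $\mu\ge\varphi^{-5/2}$, then $f(p)\le p$, because $f$ is nonincreasing in $\mu$. Also $H\ge h_1=1$.
- If $\mu=\mu_b$ with $b\in[\varphi^2,3]$, then $f(p)\le h_b(\mu)p$. Also $h_b\le H$, by (3) and continuity in $b$.
- If $\mu\le\mu_M$, the tangent at $1/M$ gives the bound $k(\gamma+M\delta)=kh_M(\mu)$.

It remains to treat $\mu=\mu_b$ with $3<b<M$. Let $a=\lfloor b\rfloor\in\Sigma_M$, so that $\mu_{a+1}\le\mu\le\mu_a$ and $\mu^2\le\mu_3^2=0.08$. Take $\gamma,\delta,x_1$ from Lemma 1 and its proof. Since $a\ge3$,
$$\frac13\le\frac{\sqrt{a(a-1)}}{2a+1}\le x_1<\frac12,\qquad \mu^2\gamma\ge\frac29\cdot\frac{a^3}{(a-1)(2a+1)^2}\ge\frac1{18}.$$
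Let $p_0<1/a$ be the point where $x=0.7$. We need two facts.

First, $f(p)\le\gamma p$ on $[0,p_0]$. This is trivial for $x\ge1$. For $0.7\le x\le1$,
$$\mu^2f(p)/p=(1-x)^2(x^2+\mu^2)\le0.21^2+0.09\cdot0.08<1/18.$$

Second, $f$ is concave on $[p_0,1/a]$. Logarithmic differentiation of (6) shows that $f''\le0$ exactly when
$$\frac{4t^2}{1+t^2}(1-\mu t)\ge1.$$
The left side is log-concave on $1\le t<1/\mu$, so it suffices to check the endpoints. At $p=1/a$, it is at least $4\cdot\frac23\cdot\frac12>1$. At $p_0$, we have $t^2\ge0.49/0.08>6$, so it is at least $4\cdot\frac67\cdot0.3>1$.

Define $g(p)=f(p)-\gamma p$ on $[p_0,1/a]$, and extend $g$ to $[0,1]$ by its tangents at the two endpoints. Then $g$ is concave and nondecreasing. It is nonpositive on $[0,p_0]$ and equals $\delta\ge0$ on $[1/a,1]$. By Lemma 1, $f(p)\le\gamma p+g(p)$ for $p\ge p_0$.

Let $\mathbf X_c$ have columns $\sqrt p\,u$, where $u$ runs over an orthonormal eigenbasis of $\mathbf A_c$, keeping only eigenvalues $p>p_0$. Lemma 2 gives
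$$\frac1k\sum_c\operatorname{tr}f(\mathbf A_c)\le\gamma+\max\Big\{0,\ \sup_{a'\in\Sigma_M}a'g(1/a')\Big\}.$$
The value $a\,g(1/a)=a\delta$ is nonnegative and dominates the terms with $a'<a$ or $a'>1/p_0$. For $a\le a'\le1/p_0$, we have $\gamma+a'g(1/a')=h_{a'}(\mu)\le H(\mu)$. ∎

### B. Proof of Theorem 2

The objective in (4) is strictly convex in $\mu$, and $\Psi_M$ is concave in $s$. Direct minimization shows that $s\mu^2+h_a(\mu)$ has minimum $\psi_a(s)$, attained at
$$\mu=\frac{a\sqrt{a-1}}{s+a(a-1)}.\tag{7}$$
For $s=a^2$, this point is $\mu_a$.

Let $a\ge\varphi^2$ lie in the closure of $\Sigma_M$. Then $H\ge h_a$, with equality at $\mu_a$ by Lemma 1. Thus $\Psi_M(a^2)=a^2/(2a-1)$, which proves the middle formula.

The choice $\mu=\varphi^{-5/2}$ gives $\Psi_M(s)\le1+\varphi^{-5}s$, with equality at $s=\varphi^4$. Concavity and $\Psi_M\ge1$ extend the equality to $(0,\varphi^4]$.

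For $s\ge M^2$, the point (7) with $a=M$ is at most $\mu_M$. There Lemma 1 gives $h_a\le\gamma+a\delta\le\gamma+M\delta=h_M$ for all $a\le M$. This proves the last formula.

Finally, $\sqrt H$ is the upper envelope of the lines $\sqrt a-\mu\sqrt{a(a-1)}$ for $a\in\Sigma_M$. Their slopes decrease strictly with $a$. By Lemma 1, the line for $a_j$ is the unique top line at $\mu_{a_j}$. By (3), it follows that
$$H=\max\{h_{a_j},h_{a_{j+1}}\}\quad\text{on }[\mu_{a_j},\mu_{a_{j+1}}],$$
with one kink in the interior.

The optimality condition in (4) is $-2s\mu\in\partial H(\mu)$. As $s$ increases from $a_{j+1}^2$ to $a_j^2$, the minimizer therefore moves along the branch $h_{a_{j+1}}$, rests at the kink for an interval of positive length, and then moves along $h_{a_j}$. While it rests, $\Psi_M$ is affine. The pieces meet tangentially because each has derivative $\mu^2$. Since $\psi_a''<0$ for $a>1$, the second derivative jumps at both junctions. ∎

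### C. Upper bound in Theorem 1

We use two facts about a $k\times r$ standard Gaussian matrix with $r\ge k+4$. Its singular values lie within $\sqrt k+\tau$ of $\sqrt r$ with probability at least $1-2e^{-\tau^2/2}$ [14, Cor. 5.35]. Also, for $\tau\ge1$ [15, Prop. 10.4],
$$\mathbb P\Big(\sigma_{\min}^{-1}\ge\frac{e\tau\sqrt r}{r-k+1}\Big)\le\tau^{-(r-k+1)}.$$

The first fact gives a deterministic $\xi\to0$ such that, with probability tending to one,
$$(1-\xi)n_i^c\mathbf\Lambda_i^c\preceq\mathbf Z_i^c(\mathbf Z_i^c)^T\preceq(1+\xi)n_i^c\mathbf\Lambda_i^c\quad\text{for all }i\text{ and }c\in\mathcal C_i.\tag{8}$$
Let
$$\kappa_c=\max_i\frac{n_i^c}{\sigma^2_{\min}\big((\mathbf\Lambda_i^c)^{-1/2}\mathbf Z_i^c\big)},\qquad\kappa=\max_c\kappa_c.$$
Then $n^c\bar{\mathbf\Lambda}^c\preceq\kappa_c\mathbf S_c$, and the law of $\kappa$ does not depend on the covariances. The first fact gives $\kappa\to1$ in probability, and the second bounds $\mathbb E\kappa^4$ for large $k$. Hence $\kappa\to1$ in mean square.

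Suppose a filter satisfies $p(1-\chi(p))^2\le\mu^2(1-p)$, as $\chi_\mu$ does. Given all features $\mathbf Z$, the vector $\mathbf T^{1/2}\tilde w_c$ has mean $\mathbf T^{1/2}w_c^*$ and covariance $\sigma^2\mathbf A_c^{-1}$. Therefore
$$\mathbb E\big[\|\hat w_c-w_c^*\|^2_{\mathbf S_c}\mid\mathbf Z\big]\le\mu^2\|w_c^*\|^2_{\mathbf T-\mathbf S_c}+\sigma^2\operatorname{tr}\chi(\mathbf A_c)^2.\tag{9}$$
The matrix $\mathbf T-\mathbf S_c$ is independent of $\kappa_c$. By Assumption 2, $\mathbb E\|w_c^*\|^2_{\mathbf T-\mathbf S_c}\le(n-n^c)\Delta$. Multiplying (9) by $\kappa_c/n$, summing, and taking expectations gives
$$\mathbb E[\mathcal E]\le L\,\mathbb E\Big[\kappa\Big(s\mu^2+\frac1k\sum_c\operatorname{tr}\chi(\mathbf A_c)^2\Big)\Big].\tag{10}$$
For $\chi=\chi_\mu$ and the minimizing $\mu>0$, Proposition 1 bounds this by $\mathbb E[\kappa]L\Psi_M(s)$. ∎

### D. Lower bound in Theorem 1

Fix $s>0$ and $\varepsilon>0$. Implicit constants may depend on $M,s,\varepsilon$.

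*Step 1: a mixture of redundancies.* For every $a\ge1$,
$$\sup_{s'>0}\{\psi_a(s')-\mu^2s'\}=h_a(\mu).$$
For $a>1$, this follows by substituting $s'=va(a-1)$, which turns $\psi_a(s')$ into $av/(1+v)$. For $a=1$, it is immediate.

Thus a line of slope $\mu^2$ lies above all $\psi_a$, $a\in\Sigma_M$, exactly when its intercept is at least $H(\mu)$. No line of negative slope does so. Hence $\Psi_M$ is the least concave majorant of $\sup_{a\in\Sigma_M}\psi_a$. Since each $\psi_a$ is concave, there are a finitely supported probability vector $(\rho_a)$ on $\Sigma_M$ and numbers $v_a\in(0,\infty)$ with
$$\sum_a\rho_av_aa(a-1)<s,\qquad\sum_a\rho_a\frac{av_a}{1+v_a}\ge\Psi_M(s)-\varepsilon.\tag{11}$$

*Step 2: the covariances.* For each $a$ in the support, take $M$ projections summing to $a\mathbf I$, and form the direct sum over all permutations of the task indices. Call the result a block of type $a$, and let $q_a$ be its dimension. Taking traces of the sum and of its square shows that each projection has trace $q_aa/M$. It also shows that each product of projections for two different tasks has trace $q_aa(a-1)/(M(M-1))$.

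Divide $\mathbb R^k$ into $\lfloor\rho_ak/q_a\rfloor$ blocks of each type $a$ and a remainder. Let $\mathbf P_c$ be the direct sum of the $c$th projections, extended by zero on the remainder. At every client, give task $c$ the covariance
$$\mathbf\Lambda^c=\mathbf P_c+\eta(\mathbf I-\mathbf P_c),\qquad\eta>0.$$
Choose an orthonormal basis $(u_{c,l})_l$ of the range of $\mathbf P_c$, with each vector inside one block. The number of vectors of type $a$ is at most $\rho_aka/M$ and asymptotic to it. For $c'\ne c$, the average of $\|u_{c,l}\|^2_{\mathbf P_{c'}}$ over these vectors is $(a-1)/(M-1)$.

*Step 3: the prior.* Smooth truncation and rescaling of the normal density give a symmetric, smooth, compactly supported density with variance $1$ and Fisher information at most $1+\varepsilon$. Draw $\zeta_{c,l}$ independently from it, and set
$$w_c^*=\sum_l\theta_{c,l}u_{c,l},\qquad\theta_{c,l}=\sqrt{v_aML/k}\;\zeta_{c,l},$$
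where $a$ is the type of $u_{c,l}$. Then $\|w_c^*\|^2=\mathcal O(L)$ surely.

For $c'\ne c$, the quantity $\|w_c^*\|^2_{\mathbf P_{c'}}$ is a sum of $\mathcal O(k)$ independent block terms, each of size $\mathcal O(L/k)$. Its mean is at most
$$\frac L{M-1}\sum_a\rho_av_aa(a-1),$$
which by (11) is smaller than $\Delta$ by a fixed factor. For a sufficiently small fixed $\eta$, Chebyshev's inequality shows that Assumption 2 fails with prior probability $\mathcal O(1/k)$.

*Step 4: the Bayes risk.* The Fisher information of the data about $\theta_{c,l}$ is $n^c/\sigma^2=k/(ML)$. The van Trees inequality [16] bounds the Bayes squared error below by the reciprocal of the sum of the data and prior informations. Applying it conditionally on the other coordinates gives
$$\mathbb E(\hat\theta_{c,l}-\theta_{c,l})^2\ge\frac{ML}k\cdot\frac{v_a}{v_a+1+\varepsilon}.$$

Given any estimator, let $\hat\theta_{c,l}$ be $u_{c,l}^T\hat w_c$ clipped to the interval supporting $\theta_{c,l}$. The clipped loss $M^{-1}\sum_{c,l}(\hat\theta_{c,l}-\theta_{c,l})^2$ is at most $\mathcal E$ and is surely $\mathcal O(L)$. Heads violating Assumption 2 therefore contribute $\mathcal O(L/k)$ to its mean. By (11),
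$$\liminf R^*/L\ge\frac{\Psi_M(s)-\varepsilon}{1+\varepsilon}.$$
Letting $\varepsilon\to0$ proves the bound for fixed $s$.

*Step 5: uniformity.* Take $\rho_1=1$ and $v_1$ large. The $\mathbf P_c$ then have orthogonal ranges, so for any $\Delta>0$ a small enough $\eta$ makes Assumption 2 hold surely. Step 4 does not depend on $\eta$. Hence $\inf_{\Delta>0}R^*/L\ge1-o(1)$.

Now $R^*/L$ is nondecreasing in $s$, and $\Psi_M$ increases continuously from $1$ to $M$. Applying the fixed-$s$ bound on a fine finite grid gives uniformity. ∎

### E. Proofs of the corollaries

*Corollary 1.* We use [17, Thm. 3.1]. Consider a Gaussian vector with covariance $\sigma^2\mathbf I$, and finitely many commuting, totally ordered symmetric smoothers between $0$ and $\mathbf I$. That theorem gives a data-driven convex combination whose mean squared error exceeds that of the best smoother by at most $C\sigma^2$, with $C$ absolute.

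Apply it, given $\mathbf Z$, to the vector $(\mathbf A_c^{1/2}\mathbf T^{1/2}\tilde w_c)_c$ and the smoothers $\bigoplus_c\chi_\mu(\mathbf A_c)$, for $\mu\in\{1/k,2/k,\dots,1\}$. By (9) and Proposition 1, for each such $\mu$ the resulting estimator satisfies
$$n\,\mathbb E[\mathcal E]\le\mathbb E\big[\kappa(\mu^2W+\sigma^2kH(\mu)+C\sigma^2)\big],\qquad W=\sum_c\|w_c^*\|^2_{\mathbf T-\mathbf S_c}.$$
Since $W$ is a sum of squares of centered Gaussians, Minkowski's inequality gives $(\mathbb EW^2)^{1/2}\le\sqrt3\,\mathbb EW$. Also $\mathbb EW\le snL$. As $\kappa\to1$ in mean square, $\mathbb E[\kappa W]\le(1+o(1))snL$. Now let $\mu$ tend to the minimizer in (4). ∎

*Corollary 2.* Let $a=\sqrt s$ and $\mu=\mu_a$. By Lemma 1, $f(p)\le H(\mu)p$, with equality only at $0$ and $1/a$. Since $a$ is not an integer, no probability vector has all its entries in $\{0,1/a\}$. Compactness gives $\varepsilon_0>0$ such that $\sum_cf(p_c)\le H(\mu)-\varepsilon_0$ on the probability simplex.

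If the $\bar{\mathbf\Lambda}^c$ commute, the population versions of the $\mathbf A_c$ are simultaneously diagonalizable. Their trace sum is thus at most $k(H(\mu)-\varepsilon_0)$. On the event (8), the Courant–Fischer theorem shows that the empirical and population eigenvalues differ by $\mathcal O(\xi)$, and $f$ is uniformly continuous. The complement of (8) contributes $o(L)$ to (10). Hence $\mathbb E[\mathcal E]\le L(\Psi_M(s)-\varepsilon_0+o(1))$. ∎

### F. Proof of Theorem 3

*Lower bound.* Let $F_a(\lambda)$ be the expression in braces in the theorem, and put $\bar\lambda=4M/s$. Each $F_a$ is convex, and $F_a(\lambda)\ge M\ge F_a(0)$ for $\lambda\ge\bar\lambda$. Fix $\varepsilon\in(0,1)$. The minimax theorem on $[0,\bar\lambda]$ gives a finitely supported probability vector $(\rho_a)$ on $\Sigma_M$ with
$$\sum_a\rho_aF_a(\lambda)\ge\Phi_M(s)-\varepsilon\quad\text{for all }\lambda\ge0.$$

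Let $\mathcal G$ be the set of positive multiples of $4\varepsilon/s$ up to $\bar\lambda$. Reserve one coordinate for each pair $(c,\tau)\in[M]\times\mathcal G$. On this coordinate, task $c$ has variance $1$ and every other task has variance $1/((M-1)\tau)$. The reserved coordinates are uncorrelated with each other and with the rest. On the remaining $k-\mathcal O(1)$ coordinates, use Step 2 of Appendix D with $(\rho_a)$ and $\eta=1/k$.

Fix $c$ and any weights, normalized so that $\sum_i\beta^c_{i,c}n_i^c=1$. For $c'\ne c$, put $\lambda_{c'}=\sum_i\beta^c_{i,c'}n_i^{c'}$, and let $\lambda$ be the average of these $M-1$ numbers. Whiten the features so that $\mathbf\Lambda^c=\mathbf I$. This fixes the vectors $u_{c,l}$ and the coordinates reserved for $c$. Let
$$\mathbf B=\sum_{c'\ne c}\lambda_{c'}\mathbf\Lambda^{c'},\qquad\bar{\mathbf K}=(\mathbf I+\mathbf B)^{-1},$$
and let $\mathbf K$ be the inverse of the weighted Gram matrix in (5).

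Condition on features satisfying (8). Then $\bar{\mathbf K}/(1+\xi)\preceq\mathbf K\preceq\bar{\mathbf K}/(1-\xi)$. Uniformly in the weights, the conditional mean of $\hat w_c$ is therefore within $\mathcal O(\xi)\|w_c^*\|$ of $\bar{\mathbf K}w_c^*$.

By Cauchy–Schwarz, $\sum_i(\beta^c_{i,c})^2n_i^c\ge1/n^c$. Hence the conditional covariance dominates $(1-\xi)(\sigma^2/n^c)\mathbf K^2$. Moreover,
$$\operatorname{tr}\mathbf K^2\ge\sum_l(u_{c,l}^T\mathbf Ku_{c,l})^2\ge(1+\xi)^{-2}\sum_l\big(1+\|u_{c,l}\|^2_{\mathbf B}\big)^{-2}.$$
Jensen's inequality within each type bounds the total variance below by
$$(1-o(1))\,L\sum_a\frac{\rho_aa}{\big(1+\lambda(a-1+M/k)\big)^2}.\tag{12}$$

Now place $w_c^*$ on the coordinate $(c,\tau)$, with squared length $(M-1)\tau\Delta=s\tau L$. Assumption 2 holds, and the squared bias is
$$L\Big(\frac{s\tau\lambda^2}{(\tau+\lambda)^2}+o(1)\Big).$$
Choose the largest $\tau\in\mathcal G$ with $\tau\le\lambda$, or take $w_c^*=0$ if there is none. The squared bias is then at least $L(s\min\{\lambda,\bar\lambda\}/4-\varepsilon-o(1))$.

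If $\lambda\le\bar\lambda$, adding (12) gives at least $L(\Phi_M(s)-2\varepsilon-o(1))$. If $\lambda>\bar\lambda$, the bias alone gives this bound, because $\Phi_M\le M$. The event (8) has probability tending to one, and the heads can be chosen separately for each $c$. Averaging over $c$ and letting $\varepsilon\to0$ proves the lower bound.

*Strictness.* Write $\lambda=4\mu^2$ and $x=\mu\sqrt{a-1}$. The identity
$$(1-x)(1+4x^2)=1-x(1-2x)^2$$
gives $F_a(\lambda)\ge s\mu^2+h_a(\mu)$, strictly unless $x\in\{0,1/2\}$. Thus $\sup_aF_a(\lambda)>\Psi_M(s)$ whenever $\mu$ is not the unique minimizer in (4).

By Appendix B, that minimizer is $\mu_b$ for some $b\ge\varphi^2$. There $H=h_a$ for some $a$ in the closure of $\Sigma_M$ with $1<a\le b+1$. Indeed, $a$ is $b$, or $M$, or an endpoint of the gap containing $b$, and gaps have length at most one. For this $a$,
$$0<x\le\frac{\sqrt{b(b-1)}}{2b-1}<\frac12,$$
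so the inequality is strict here too. The minimum defining $\Phi_M$ is attained, and hence $\Phi_M(s)>\Psi_M(s)$.

*Upper bound.* For $0<\lambda<1$, the filter $\chi(p)=p/(p+\lambda(1-p))$ satisfies
$$p(1-\chi)^2\le\frac\lambda4(1-p),\qquad\chi^2\le\frac p{4\lambda(1-\lambda)},$$
both by the arithmetic–geometric mean inequality. By (10), its risk is at most
$$\mathbb E[\kappa]\,L\Big(\frac{\lambda s}4+\frac1{4\lambda(1-\lambda)}\Big).$$
For $s\le\varphi^4$ and $\lambda=\varphi^{-2}$, the bracket equals $(\varphi^3/4)\Psi_M(s)$. For $\varphi^4\le s\le a_\infty^2$ and $\lambda=s^{-1/2}$, its ratio to $\Psi_M(s)$ is
$$1+\frac1{4\sqrt s(\sqrt s-1)}\le\frac{\varphi^3}4.$$
Theorem 1 completes the proof. ∎
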